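# The Minimax Small Gradient Norm Regret, With and Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, He and Udell showed that online convex optimization with $L$-smooth losses on a set of diameter $D$ admits regret $O(D\sqrt G+LD^2)$, where $G$ bounds the sum of the squared gradient norms at the best decision in hindsight. They left the extension to nonsmooth losses open. We remove the smoothness assumption: for arbitrary convex $M$-Lipschitz losses in dimension $n$, regret $O(D\sqrt{n(G+M^2)})$ is attainable, with no dependence on the horizon $T$. Together with a new lower bound, this determines the minimax regret up to absolute constants, for all values of the parameters:
$$\Theta\Big(D\sqrt{\min\{G+L^2D^2,\ n(G+M^2),\ TM^2\}}\Big).$$
The new upper bound also holds for a smaller, constraint-aware measure of non-stationarity. At the cost of logarithmic factors, we obtain a version that does not know $G$ or $L$ and a version that observes one subgradient per round.

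## 1 Introduction

In online convex optimization (OCO), a learner picks a point $x^t$ of a convex set $\mathcal X\subseteq\mathbb R^n$ in each round $t=1,\dots,T$, and an adversary then reveals a convex loss $\ell_t$. The regret against $x\in\mathcal X$ is
$$\rho_T(x):=\sum_{t=1}^T\ell_t(x^t)-\sum_{t=1}^T\ell_t(x).$$
It is largest at a minimizer $x^\star$ of the cumulative loss. If $\mathcal X$ has diameter $D$ and the losses are $M$-Lipschitz, the worst-case regret is of order $MD\sqrt T$.

Better bounds hold when one decision is nearly stationary for most of the losses. Gao, He and Udell [1] measure this by $G_T(x)=\sum_t\|\nabla\ell_t(x)\|^2$ and call the resulting guarantee the $G^\star$ regret. For $L$-smooth losses, their main theorem shows that AdaGrad-Norm [2] satisfies
$$\rho_T(x)\le\sqrt2\,D\sqrt{G_T(x)}+LD^2. \tag{1}$$

This leaves three questions. First, (1) says nothing about nonsmooth losses, a case that [1] leaves open. Second, the lower bound in [1] uses linear losses, so it does not tell us when the term $LD^2$ is needed. Third, $G_T$ ignores the constraint set, and the constraint-aware guarantee of [1] concerns surrogate losses.

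**Contributions.** We answer all three questions.

- We prove the bound $O(D\sqrt{n(G+M^2)})$ for all convex Lipschitz losses and all comparators with $G_T(x)\le G$ (Theorem 2.1). It contains no smoothness constant, no horizon and no logarithm. It remains true when gradients are measured modulo the normal cone of $\mathcal X$.
- We prove a lower bound that matches the best of this bound, (1) and $MD\sqrt T$ (Theorems 2.2 and 2.3). For smooth Lipschitz losses, (1) is therefore loose by an arbitrarily large factor once $L^2D^2\gg n(G+M^2)$. Without smoothness, the factor $\sqrt n$ is unavoidable.
- We adapt to unknown $G$ and $L$ at a logarithmic cost that cannot be removed in general (Section 3.1). We also come within a factor $\sqrt{\log T}$ of the new bound using one subgradient per round (Section 3.2).

The algorithm of Theorem 2.1 uses the whole loss function, and we make no claim about its running time. The algorithm of Section 3.2 needs only the approximate mean of a log-concave density.

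### 1.1 Related literature

**Smooth losses.** The $G^\star$ regret refines the small-loss bound of [3]. Zhao, Jacobsen, Cesa-Bianchi and Zhao [4] replace $G_T(x)$ by the gradient variation at the comparator. Their bounds keep an additive term linear in $L$, and Remark 2 shows that they must.

**Nonsmooth losses.** The closest result is due to Sakaue [5], who builds on the $O(\sqrt n)$ bounds for online inverse linear optimization in [6, 7]. With $\Delta_T(x):=\sum_t(\ell_t(x)-\min_{\mathcal X}\ell_t)$, his efficient algorithm attains
$$\rho_T(x)=O\big(\sqrt n\,MD+n^{1/4}\sqrt{MD\,\Delta_T(x)}\big), \tag{2}$$
which is optimal in terms of $\Delta_T$. This covers the case $G=0$ of our upper bound. For $G>0$, one only has $\Delta_T(x)\le D\sqrt{TG}$, and (2) then grows like $T^{1/4}$. Alternatively, running the second-order experts algorithm Prod [8] on a net gives $O(D\sqrt{nG\log T}+nMD\log T)$. That bound depends on the horizon and has an extra factor $\sqrt n$ in its second term.

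**Techniques.** The use of matrix weights on polynomial features at geometrically spaced scales comes from [6]. The von Neumann entropy of kernel features is studied in [9], and chaining over nested partitions is standard in online learning [10]. Our new ingredient is Lemma 2.2, which combines these tools so that the stability cost is paid by the slope at the comparator. Our lower bound uses a maximum of affine functions indexed by a code, as in Feldman [11].

### 1.2 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for operators, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathcal N_{\mathcal X}(x)$ for the normal cone and $z_+=\max\{z,0\}$. The letter $C$ denotes a positive absolute constant that may change from line to line.

## 2 Small gradient norm regret with and without smoothness

This section extends the $G^\star$ regret to nonsmooth losses and determines its minimax rate. We use the following assumptions.

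- **A1.** $\mathcal X$ is compact and convex, with $0<\operatorname{diam}(\mathcal X)\le D$.
- **A2.** Each $\ell_t:\mathbb R^n\to\mathbb R$ is convex, and its subgradients at points of $\mathcal X$ have norm at most $M$.
- **A3.** Each $\ell_t$ has an $L$-Lipschitz gradient on $\mathbb R^n$. We allow $L=\infty$, in which case A3 imposes nothing.

### 2.1 $G^\star$ regret for nonsmooth losses

**Definition 2.1.** The *slope* and the *gap* of $\ell_t$ at $x\in\mathcal X$ are
$$s_t(x):=\sup_{y\in\mathcal X\setminus\{x\}}\frac{(\ell_t(x)-\ell_t(y))_+}{\|x-y\|},\qquad d_t(x):=\ell_t(x)-\min_{\mathcal X}\ell_t .$$
We set
$$G_T(x):=\sum_{t=1}^T\operatorname{dist}(0,\partial\ell_t(x))^2,\qquad S_T(x):=\sum_{t=1}^Ts_t(x)^2 .$$

For differentiable losses, $G_T$ is the quantity in (1). If $b\in\partial\ell_t(x)$ and $\nu\in\mathcal N_{\mathcal X}(x)$, then $\ell_t(x)-\ell_t(y)\le\langle b+\nu,x-y\rangle$ for all $y\in\mathcal X$. Hence
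$$\frac{d_t(x)}D\le s_t(x)\le\operatorname{dist}\big(0,\partial\ell_t(x)+\mathcal N_{\mathcal X}(x)\big),\qquad S_T(x)\le G_T(x). \tag{3}$$

**Example 2.1.** On the unit ball, let $\ell_t(x)=\operatorname{dist}(x,K_t)+\langle u_t,x\rangle/\sqrt T$, where the $K_t$ are closed convex sets containing $0$ and $\|u_t\|=1$. Then $G_T(0)\le1$, and Theorem 2.1 gives $\rho_T(0)=O(\sqrt n)$. The losses need not be smooth, so (1) does not apply. If half of the $K_t$ equal $\mathbb R^n$, then $\Delta_T(0)\ge\sqrt T/2$, and the bound (2) is at least of order $(nT)^{1/4}$.

### 2.2 Upper and lower bounds

We describe the algorithm for $0\in\mathcal X$ and $D=M=1$, with a parameter $\sigma\ge1$. In general, fix $x_0\in\mathcal X$, replace $\ell_t$ by $x\mapsto\ell_t(x_0+Dx)/(MD)$, and replace $\sigma\ge M$ by $\sigma/M$.

The idea is as follows. Let $\xi$ be the tangent of a loss $\ell$ at the learner's point, and let $E\subseteq\mathcal X$ have diameter $r$. Every $x\in E$ satisfies
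$$-(\ell(x)-\xi(x))\le\xi(x)-\inf_E\ell\le r\,s(x).$$
So at every scale, the fluctuation of $\xi$ is controlled by the slope and by the linearization error $\ell-\xi$. The linearization error enters the regret with a negative sign. We build a regularizer that exploits this at all scales at once.

**Partitions.** For $k\in\mathbb Z$, put
$$r_k:=\min\{1,2^{-k}\},\qquad a_k:=2^{-k}/\sqrt n,\qquad w_k:=360\,\sigma\,a_k\,2^{|k|/2}.$$
Let $\mathcal P_k=\{\mathcal X\}$ for $k\le0$. For $k\ge1$, form $\mathcal P_k$ by splitting each cell of $\mathcal P_{k-1}$ into at most $9^n$ cells of diameter at most $r_k$. This is possible because a ball of radius $r$ is covered by $9^n$ balls of radius $r/4$. Let $E_k(x)$ be the cell of $\mathcal P_k$ containing $x$.

**Features.** Let $\mathbb H$ be the space of square-summable real sequences indexed by $j\ge0$. Define
$$\psi(v):=e^{-v^2/2}\big(v^j/\sqrt{j!}\big)_{j\ge0}\in\mathbb H,\qquad\Psi(z):=\psi(z_1)\otimes\dots\otimes\psi(z_n).$$
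Then $\langle\Psi(z),\Psi(z')\rangle=e^{-\|z-z'\|^2/2}$. The feature of $x$ at scale $k$ is the unit vector
$$\varphi_k(x):=e_{E_k(x)}\otimes\Psi(x/a_k)\in\mathbb R^{\mathcal P_k}\otimes\mathbb H^{\otimes n},$$
where $(e_E)$ is the standard basis of $\mathbb R^{\mathcal P_k}$.

**Regularizer.** Let $\mathcal D$ be the set of finitely supported probability distributions on $\mathcal X$. For $p\in\mathcal D$, let $\bar p$ be its mean, and define
$$\Gamma_k(p):=\mathbb E_{x\sim p}\big[\varphi_k(x)\varphi_k(x)^\top\big],\qquad\mathcal H(p):=\sum_{k\in\mathbb Z}w_k\,H(\Gamma_k(p)).$$
Each $\Gamma_k(p)$ is positive semidefinite, with finite rank and trace one, and $H(P):=-\operatorname{tr}P\log P$ is the von Neumann entropy. We also write
$$h_k(p,q):=\big\|\Gamma_k(p)^{1/2}-\Gamma_k(q)^{1/2}\big\|_F .$$

**Algorithm 1.** Define the penalty and the objective
$$\pi_t(x):=\frac1\sigma\min\big\{3\sqrt n\,s_t(x)^2,\ d_t(x)\big\},\qquad J_t(p):=\sum_{i\le t}\mathbb E_p[\ell_i+\pi_i]-\mathcal H(p).$$
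In round $t$, choose $p_t\in\mathcal D$ with $J_{t-1}(p_t)\le\inf_{\mathcal D}J_{t-1}+2^{-t}$, and play $x^t=\bar p_t$.

The analysis rests on two lemmas, both stated in the normalization above. The first also shows that the infimum in Algorithm 1 is finite.

**Lemma 2.1 (range).** Every $p\in\mathcal D$ satisfies $0\le\mathcal H(p)\le32400\,\sigma\sqrt n$.

**Lemma 2.2 (stability).** Under A1 and A2, all $p,q\in\mathcal D$ satisfy
$$\ell_t(\bar p)\le\mathbb E_q[\ell_t+\pi_t]+\frac12\sum_{k\in\mathbb Z}w_k\,h_k(p,q)^2 .$$

**Theorem 2.1.** Under A1 and A2, Algorithm 1 with $\sigma\ge M$ satisfies, for all $T$ and all $x\in\mathcal X$,
$$\rho_T(x)\le C\sqrt n\,D\sigma+\frac1\sigma\sum_{t=1}^T\min\big\{3\sqrt n\,D\,s_t(x)^2,\ M\,d_t(x)\big\}.$$
In particular, the choice $\sigma=M+\sqrt G$ gives
$$\rho_T(x)\le CD\sqrt{n(G+M^2)}$$
whenever $S_T(x)\le G$, and hence whenever $G_T(x)\le G$.

The second entry of the minimum also recovers the rate (2) when $\sigma$ is tuned to a bound on $\Delta_T(x)$.

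**Lower bound.** Call a loss sequence *admissible* if it satisfies A2 and A3 and its cumulative loss has a minimizer $x^\star$ over $\mathcal X$ with $G_T(x^\star)\le G$. Put
$$\mathcal R:=D\sqrt{\min\{G+L^2D^2,\ n(G+M^2),\ TM^2\}} .$$

**Theorem 2.2.** Let $n,T\ge1$, $D,M>0$, $G\ge0$ and $L\in(0,\infty]$. Let $\mathcal X$ be a Euclidean ball of diameter $D$. For every randomized algorithm, even one that knows these parameters and observes whole loss functions, some fixed admissible sequence forces $\mathbb E[\rho_T(x^\star)]\ge\mathcal R/C$.

For arbitrary input vectors $g_t$, AdaGrad-Norm guarantees [2]
$$\sum_t\langle g_t,x^t-x\rangle\le\sqrt2\,D\Big(\sum_t\|g_t\|^2\Big)^{1/2}. \tag{4}$$
Its regret is therefore at most $\sqrt2MD\sqrt T$, and it also satisfies (1). Choosing between AdaGrad-Norm and Algorithm 1 according to the parameters gives the main result.

**Theorem 2.3.** For all parameter values in Theorem 2.2, the minimax regret over admissible sequences is at most $C\mathcal R$ on every set satisfying A1, and at least $\mathcal R/C$ on the Euclidean ball of diameter $D$. The upper bound is attained deterministically.

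*Remark 1.* Smooth losses with $G_T(x^\star)\le G$ always satisfy A2 with $M=\sqrt G+LD$. For that value of $M$, Theorem 2.2 shows that both terms of (1) are necessary.

*Remark 2.* For the gradient variation $V_T(x)=\sum_{t\ge2}\|\nabla\ell_t(x)-\nabla\ell_{t-1}(x)\|^2$, the dependence on $L$ cannot be removed even in one dimension. Take $\mathcal X=[0,1]$, $L\ge2$, and
$$\ell^+(x)=\int_0^x\max\{-1,\min\{Lz-1,1\}\}\,dz,\qquad \ell^-(x)=\ell^+(1-x).$$
Both functions have derivative $-1$ at $0$ and $+1$ at $1$, so $V_T(0)=V_T(1)=0$ for any sequence of them. Also $x-2/L\le\ell^+(x)\le x$ on $\mathcal X$. A uniformly random sequence therefore forces expected regret at least $\sqrt{T/8}-2T/L$ against the better endpoint. This is $\Omega(L)$ for $T=\lfloor L^2/100\rfloor$ and large $L$.

## 3 Implications

This section reduces the information available to the learner.

### 3.1 Unknown $G$ and $L$

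We aggregate copies of Algorithm 1 and AdaGrad-Norm using the multi-scale weights with correction of Chen, Luo and Wei [12].

**Theorem 3.1.** Under A1–A3, there is a deterministic algorithm that knows only $\mathcal X$, $D$ and $M$ in advance and satisfies, for all $T$ and all $x\in\mathcal X$,
$$\rho_T(x)\le C\min\Big\{D\sqrt{G_T(x)}+LD^2,\ D\sqrt{n\Lambda}\Big\}+CD\sqrt{\Lambda\log(e\Lambda/M^2)},$$
where $\Lambda:=M^2+S_T(x)$.

The extra term has no explicit dependence on $n$, $L$ or $T$. It cannot be dropped, even for smooth losses in one dimension.

**Proposition 3.1.** Let $\mathcal X=[0,1]$, $M=1$ and $A\ge0$. Suppose an algorithm has $\mathbb E[\rho_T(x)]\le A$ for every horizon, every sequence of smooth losses satisfying A2, and every $x$ with $G_T(x)\le1$. Then, for all large integers $N$, some such sequence has $G_T(x^\star)\le N+1$ and
$$\mathbb E[\rho_T(x^\star)]\ge\tfrac17\sqrt{N\log N}.$$

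### 3.2 One subgradient per round

Suppose the learner observes only some $g_t\in\partial\ell_t(x^t)$. We use log-concave density updates, as in [13], with a one-sided version of the MetaGrad surrogate [14]. To avoid tuning, we use the lifting $x\mapsto(\lambda x,\lambda)$ of [15, 16].

Normalize as in Section 2.2. If $\mathcal X$ has empty interior, work in its span and project the $g_t$ onto that span. Let $\mathcal K:=\{(\lambda x,\lambda):x\in\mathcal X,\ \lambda\ge0\}$, and let $c$ be the absolute constant of Lemma B.1.

**Algorithm 2.** Start with $F_0(y)=c^2\|y\|^2$ on $\mathcal K$. In round $t$:

1. Find $x^t\in\mathcal X$ and $\lambda_t\ge0$ such that $\lambda_t(x^t,1)$ is within $1/t$ of the mean of the density proportional to $e^{-F_{t-1}}$ on $\mathcal K$. Play $x^t$.
2. Observe $g_t$. Set $\zeta_t(z,\lambda):=\langle g_t,z-\lambda x^t\rangle$ and $F_t:=F_{t-1}+\zeta_t+2c(\zeta_t)_+^2$.

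**Theorem 3.2.** Under A1 and A2, Algorithm 2 satisfies, for all $T$ and all $x\in\mathcal X$,
$$\rho_T(x)\le CD\sqrt{n\,(M^2+S_T(x))\log(2T)} .$$

Each $F_t$ is convex. Given a membership oracle and a ball inside $\mathcal X$, step 1 can therefore be carried out with high probability in polynomial time by log-concave sampling [17].

## 4 Applications and extensions

**Constraint-aware regret.** Gao, He and Udell suggest $\operatorname{dist}(-\nabla\ell_t(x),\mathcal N_{\mathcal X}(x))$ as a measure of non-stationarity under constraints. By (3), Theorems 2.1, 3.1 and 3.2 bound the regret on the original losses by this measure. This is consistent with the hardness results in [1], which concern bounds of a different form.

**Hölder-smooth losses.** For gradients that are Hölder continuous with exponent $\nu<1$, the bound of [1] has a remainder of order $T^{(1-\nu)/2}$. Under A2, Theorem 2.1 gives a bound with no dependence on $T$ for every $\nu$, at the cost of the factor $\sqrt n$.

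**Stochastic optimization near interpolation.** The rate in [1] that depends on the gradient noise only at the optimum has a nonsmooth counterpart.

**Corollary 4.1.** Assume A1. Let $f=\frac1m\sum_{i=1}^mf_i$, where each $f_i$ satisfies A2, and let $x^\star$ minimize $f$ over $\mathcal X$. Put
$$\sigma_\star^2:=\frac1m\sum_{i=1}^m\operatorname{dist}\big(0,\partial f_i(x^\star)+\mathcal N_{\mathcal X}(x^\star)\big)^2 .$$
Run Algorithm 1 with $\sigma=M+\sigma_\star\sqrt T$ on $T$ independent uniform samples of the $f_i$. The average iterate $\bar x^T$ satisfies
$$\mathbb E f(\bar x^T)-f(x^\star)\le C\sqrt n\,D\Big(\frac MT+\frac{\sigma_\star}{\sqrt T}\Big).$$

## 5 Conclusion

Small gradients at the comparator give small regret for all convex Lipschitz losses. Smoothness serves to remove a factor $\sqrt n$, and Theorem 2.3 shows exactly when it helps. We do not know whether the logarithm-free bound of Theorem 2.1 can be attained in polynomial time.

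## References

1. W. Gao, C. He, M. Udell. Small gradient norm regret for online convex optimization. arXiv:2601.13519.
2. M. Streeter, H. B. McMahan. Less regret via online conditioning. arXiv preprint, 2010.
3. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
4. Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151.
5. S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.
6. S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.
7. A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735.
8. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
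9. F. Bach. Information theory with kernel methods. IEEE Transactions on Information Theory, 2023.
10. N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. Annals of Statistics, 1999.
11. V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
12. L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. COLT, 2021.
13. R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. COLT, 2022.
14. T. van Erven, W. M. Koolen. MetaGrad: multiple learning rates in online learning. NeurIPS, 2016.
15. K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.
16. W. Yang, M. Schliserman, P. Zhao, T. Koren, L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342.
17. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
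18. P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM Journal on Computing, 2015.
19. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis, 1976.

# Appendix

## A Proof of results in Section 2

Sections A.1–A.4 use the normalization $0\in\mathcal X$, $D=M=1$ and $\sigma\ge1$.

### A.1 Auxiliary results

The first lemma collects standard matrix inequalities.

**Lemma A.1.** Let $P,Q$ be positive semidefinite operators of finite rank and trace one on a separable real Hilbert space. Let $h(P,Q):=\|P^{1/2}-Q^{1/2}\|_F$.

(a) $H(\frac{P+Q}2)\ge\frac12H(P)+\frac12H(Q)+\frac14h(P,Q)^2$.

(b) Every bounded self-adjoint $A$ satisfies
$$|\operatorname{tr}A(P-Q)|\le2h(P,Q)\sqrt{\operatorname{tr}A^2Q}+\|A\|\,h(P,Q)^2 .$$

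(c) For every orthonormal basis $(e_j)$ and every positive probability vector $(m_j)$,
$$H(P)\le\sum_j\langle e_j,Pe_j\rangle\log(1/m_j).$$

*Proof.* (a) Let $R=(P+Q)/2$ and restrict to its range. Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be complete orthonormal eigensystems of $P$ and $R$ there. Since $\alpha\log(\alpha/\beta)\ge2\alpha-2\sqrt{\alpha\beta}$,
$$\begin{aligned}\operatorname{tr}P(\log P-\log R)&=\sum_{i,j}\langle u_i,v_j\rangle^2\Big(\alpha_i\log\frac{\alpha_i}{\beta_j}-\alpha_i+\beta_j\Big)\\&\ge\sum_{i,j}\langle u_i,v_j\rangle^2\big(\sqrt{\alpha_i}-\sqrt{\beta_j}\big)^2=h(P,R)^2 .\end{aligned}$$
Average this with the same inequality for $Q$, and use $h(P,R)^2+h(Q,R)^2\ge\frac12h(P,Q)^2$.

(b) With $Z=P^{1/2}-Q^{1/2}$, we have $P-Q=ZQ^{1/2}+Q^{1/2}Z+Z^2$. Apply Cauchy–Schwarz to the first two terms, and use $|\operatorname{tr}AZ^2|\le\|A\|\|Z\|_F^2$ for the third.

(c) Let $i$ range over the positive eigenvalues of $P$. The left side minus the right side equals
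$$\sum_{i,j}\alpha_i\langle u_i,e_j\rangle^2\log\frac{m_j}{\alpha_i}\le\sum_{i,j}\langle u_i,e_j\rangle^2(m_j-\alpha_i)\le0 .\qquad\square$$

The second lemma writes the difference of two smooth truncations of the identity as a quadratic form in $\psi$.

**Lemma A.2.** For each $\delta\in\mathbb R$ there is a self-adjoint operator $K_\delta$ on $\mathbb H$ with $\|K_\delta\|\le3$ such that, for all $v\in\mathbb R$,
$$\langle\psi(v),K_\delta\psi(v)\rangle=ve^{-v^2/4}-(v-\delta)e^{-(v-\delta)^2},\qquad\|K_\delta\psi(v)\|\le2|v|+3|\delta| .$$

*Proof.* The map $\psi:\mathbb R\to\mathbb H$ is smooth. Differentiating $\langle\psi(v),\psi(\delta)\rangle=e^{-(v-\delta)^2/2}$ shows that $\psi(\delta)$ and $\psi'(\delta)$ are orthonormal, that $\|\psi''(\delta)\|^2=3$, and that
$$\langle\psi(v),\psi'(\delta)\rangle=(v-\delta)e^{-(v-\delta)^2/2}.$$
Hence $X_\delta:=\frac12\big(\psi(\delta)\psi'(\delta)^\top+\psi'(\delta)\psi(\delta)^\top\big)$ satisfies
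$$\langle\psi(v),X_\delta\psi(v)\rangle=(v-\delta)e^{-(v-\delta)^2},\qquad\|X_\delta\|=\tfrac12,\qquad\Big\|\frac{dX_\delta}{d\delta}\Big\|\le1+\sqrt3\le3 .$$

Let $Y$ have entries $Y_{j,j+1}=Y_{j+1,j}=\frac12(3/4)^j\sqrt{j+1}$ for $j\ge1$, and zeros elsewhere. These entries are at most $1$, so $\|Y\|\le2$. Moreover,
$$\langle\psi(v),Y\psi(v)\rangle=ve^{-v^2}\sum_{j\ge1}\frac{(3v^2/4)^j}{j!}=ve^{-v^2/4}-ve^{-v^2}.$$
Column $0$ of $Y$ vanishes, so $\|Y\psi(v)\|\le2(1-e^{-v^2})^{1/2}\le2|v|$. The operator $K_\delta:=Y+X_0-X_\delta$ has all the stated properties. $\square$

### A.2 Proof of Lemma 2.1

Nonnegativity is clear. Fix $k$ and put $\nu=4^k$. Apply Lemma A.1(c) in the standard product basis, indexed by $(E,j_1,\dots,j_n)$, with
$$m_{E,j_1,\dots,j_n}=\frac1{|\mathcal P_k|}\prod_{i=1}^n\frac{\nu^{j_i}}{(1+\nu)^{j_i+1}} .$$
The squared coordinates of $\psi(v)$ form the Poisson distribution with mean $v^2$. Under the squared coordinates of $\varphi_k(x)$, the mean of $j_1+\dots+j_n$ is therefore $\|x\|^2/a_k^2\le n\nu$. Thus
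$$H(\Gamma_k(p))\le nk_+\log9+n\log(1+\nu)+n\nu\log(1+1/\nu).$$

For $k\ge0$, the right side is at most $n(k\log36+1+\log2)$. For $k<0$, it is at most $n4^k(|k|\log4+1+\log2)$. In both cases it is at most $4n(1+|k|)\min\{1,4^k\}$, so
$$w_kH(\Gamma_k(p))\le1440\,\sigma\sqrt n\,(1+|k|)\,2^{-|k|/2}.$$
The lemma follows from $\sum_{k\in\mathbb Z}(1+|k|)2^{-|k|/2}<22.5$. $\square$

### A.3 Proof of Lemma 2.2

Drop the index $t$. Choose $g\in\partial\ell(\bar p)$. If $g=0$, then $\bar p$ minimizes $\ell$ and the claim is immediate. Otherwise, set
$$\xi(x):=\ell(\bar p)+\langle g,x-\bar p\rangle,\qquad B(x):=\ell(x)-\xi(x)\ge0 .$$
Since $\mathbb E_p\xi=\ell(\bar p)$, it suffices to prove
$$\mathbb E_p\xi-\mathbb E_q\xi\le\mathbb E_q[B+\pi]+\frac12\sum_kw_kh_k(p,q)^2 . \tag{5}$$

**Step 1: decomposition across scales.** Define
$$\tau_k:=\|g\|a_k\le a_k,\qquad\mu_k(x):=\inf_{E_k(x)}\ell,\qquad f_k:=(\xi-\mu_k)\exp\big(-(\xi-\mu_k)^2/\tau_k^2\big).$$
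For $k\le0$, the function $\mu_k$ is the constant $\min_{\mathcal X}\ell$. Hence $f_k\to\xi-\min_{\mathcal X}\ell$ pointwise as $k\to-\infty$. Also $|f_k|\le\tau_k\to0$ as $k\to\infty$. Since $p$ and $q$ have finite support,
$$\mathbb E_p\xi-\mathbb E_q\xi=\sum_{k\in\mathbb Z}(\mathbb E_p-\mathbb E_q)[f_{k-1}-f_k]. \tag{6}$$

**Step 2: each difference is a quadratic form.** Fix $k$ and a cell $E\in\mathcal P_k$. The partitions are nested, so $\mu_{k-1}$ and $\mu_k$ are constant on $E$. For $x\in E$, put
$$v(x):=\frac{\xi(x)-\mu_{k-1}}{\tau_k},\qquad\delta:=\frac{\mu_k-\mu_{k-1}}{\tau_k}.$$
Because $\tau_{k-1}=2\tau_k$, on $E$ we have
$$f_{k-1}-f_k=\tau_k\big[ve^{-v^2/4}-(v-\delta)e^{-(v-\delta)^2}\big].$$

The function $v(x)$ equals $\langle g/\|g\|,x/a_k\rangle$ plus a constant. It is therefore the first coordinate of $\iota(x/a_k)$ for some affine isometry $\iota$ of $\mathbb R^n$. The inner products $\langle\Psi(z),\Psi(z')\rangle$ are invariant under $\iota$. So $\Psi(z)\mapsto\Psi(\iota z)$ extends to an orthogonal operator $U$ on the closed span of these vectors. Extend $U$ by the identity on the orthogonal complement.

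Let $A_{k,E}:=\tau_kU^\top(K_\delta\otimes I)U$, where $K_\delta$ acts on the first tensor factor. Let $A_k$ be block diagonal with blocks $A_{k,E}$, $E\in\mathcal P_k$. Lemma A.2 gives $\|A_k\|\le3a_k$ and, for all $x\in\mathcal X$,
$$\langle\varphi_k(x),A_k\varphi_k(x)\rangle=f_{k-1}(x)-f_k(x), \tag{7}$$
$$\|A_k\varphi_k(x)\|\le2|\xi(x)-\mu_{k-1}(x)|+3|\mu_k(x)-\mu_{k-1}(x)|. \tag{8}$$

**Step 3: second moments.** Let $b_k(x):=\ell(x)-\mu_{k-1}(x)\ge0$. The cell $E_{k-1}(x)$ has diameter at most $r_{k-1}\le2r_k$, so
$$b_k(x)\le\min\{2r_ks(x),\ d(x)\}.$$
We also have $\xi-\mu_{k-1}=b_k-B$ and $0\le\mu_k-\mu_{k-1}\le b_k$. By (8) and the norm bound,
$$\|A_k\varphi_k(x)\|\le\min\big\{3a_k,\ 5\max\{B(x),b_k(x)\}\big\}.$$
Distinguishing the cases $B(x)\ge b_k(x)$ and $B(x)<b_k(x)$ gives
$$\|A_k\varphi_k(x)\|^2\le15a_kB(x)+\min\big\{100r_k^2s(x)^2,\ 15a_kd(x)\big\}. \tag{9}$$

**Step 4: summation.** Write $h_k=h_k(p,q)$. By (7), the $k$-th term of (6) equals $\operatorname{tr}A_k(\Gamma_k(p)-\Gamma_k(q))$. By Lemma A.1(b), it is at most
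$$2h_k\sqrt{\mathbb E_q\|A_k\varphi_k\|^2}+3a_kh_k^2\le\frac{w_k}2h_k^2+\frac4{w_k}\mathbb E_q\|A_k\varphi_k\|^2 .$$
Here we used $2h\sqrt z\le wh^2/4+4z/w$ and $3a_k\le w_k/4$. The weights satisfy
$$\sum_k\frac{60a_k}{w_k}=\frac1{6\sigma}\sum_k2^{-|k|/2}\le\frac1\sigma\le1,\qquad\sum_k\frac{400r_k^2}{w_k}=\frac{10\sqrt n}{9\sigma}\sum_k2^{-3|k|/2}\le\frac{3\sqrt n}\sigma .$$
With (9), these give $\sum_k\frac4{w_k}\|A_k\varphi_k(x)\|^2\le B(x)+\pi(x)$ for every $x\in\mathcal X$. This proves (5). $\square$

### A.4 Proof of Theorem 2.1

Let $\Phi_t:=\inf_{\mathcal D}J_t$ and fix $q\in\mathcal D$. Applying Lemma A.1(a) at each scale gives
$$\Phi_{t-1}\le J_{t-1}\Big(\frac{p_t+q}2\Big)\le\frac12J_{t-1}(p_t)+\frac12J_{t-1}(q)-\frac14\sum_kw_kh_k(p_t,q)^2 .$$
By the choice of $p_t$,
$$J_{t-1}(q)\ge\Phi_{t-1}-2^{-t}+\frac12\sum_kw_kh_k(p_t,q)^2 .$$
Add $\mathbb E_q[\ell_t+\pi_t]$, apply Lemma 2.2, and take the infimum over $q$. This yields
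$$\Phi_t\ge\Phi_{t-1}-2^{-t}+\ell_t(x^t),$$
so $\sum_t\ell_t(x^t)\le\Phi_T-\Phi_0+1$.

The point mass at $x$ shows that $\Phi_T\le\sum_t(\ell_t(x)+\pi_t(x))$. Lemma 2.1 gives $-\Phi_0\le32400\,\sigma\sqrt n$. Hence
$$\rho_T(x)\le32401\,\sigma\sqrt n+\sum_t\pi_t(x).$$
Undoing the normalization proves the theorem. $\square$

### A.5 Proof of Theorem 2.2

If $L=\infty$, replace it by a finite value with $LD\ge M\sqrt T$. This shrinks the class of admissible sequences and leaves $\mathcal R$ unchanged. By rescaling, we may also assume that $\mathcal X$ is the unit ball. Now
$$\min\{G+L^2,\ n(G+M^2),\ TM^2\}\le Q_1+Q_2+Q_3,$$
where
$$Q_1=\min\{G,TM^2\},\qquad Q_2=\min\{L^2,nM^2,TM^2\},\qquad Q_3=\min\{L^2,nG,TM^2\}.$$

For each $i$, we construct a random admissible sequence, independent of the learner, with expected regret at least $\sqrt{Q_i}/C$. Taking the largest $Q_i$ and fixing a realization then proves the theorem. Below, the $\varepsilon_t$ are independent uniform signs. We use Khintchine's inequality $\mathbb E|\sum_{t\le N}\varepsilon_t|\ge\sqrt{N/2}$. The first two constructions are standard.

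**Case 1: $Q_1$.** Take $\ell_t(x)=m\varepsilon_tx_1$ with $m=\min\{M,\sqrt{G/T}\}$. The expected regret is $m\,\mathbb E|\sum_t\varepsilon_t|\ge\sqrt{Q_1/2}$.

**Case 2: $Q_2$.** Let $k=\min\{n,T\}$, and let
$$\phi(u):=\int_0^{|u|}\min\{Lz,M\}\,dz\ge\tfrac12\min\{Lu^2,M|u|\}.$$
Take $\ell_t(x)=\phi(x_t-\varepsilon_t/\sqrt k)$ for $t\le k$, where $x_t$ is the $t$-th coordinate, and $\ell_t=0$ afterwards. The point $(\varepsilon_1,\dots,\varepsilon_k,0,\dots,0)/\sqrt k$ has zero loss and zero gradient in every round. Since $\phi$ is even and convex, the learner's expected loss in each round $t\le k$ is at least $\phi(1/\sqrt k)$. The expected regret is at least $\frac12\min\{L,M\sqrt k\}=\frac12\sqrt{Q_2}$.

**Case 3: $Q_3$.** If $T<2n$, then $Q_3\le2Q_2$ and Case 2 suffices. So assume $T\ge2n$ and $G>0$. Put $N=\lfloor T/(2n)\rfloor$ and $T_0=nN\in[T/4,T/2]$. Define
$$V=\min\Big\{\frac{L^2}{500^2},\frac{nG}{128},\frac{T_0M^2}{64}\Big\},\quad m=\sqrt{V/T_0},\quad\gamma=\frac m{\sqrt n},\quad\beta=8\gamma,\quad\theta=\frac{72\gamma^2}L .$$
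Then $\max\{m,\beta\}\le M$ and $\beta\le L/2$.

Let $\mathcal C$ be a maximal subset of $\{\pm1/\sqrt n\}^n$ whose distinct elements have inner product at most $1/2$. By maximality, every point of $\{\pm1/\sqrt n\}^n$ has inner product greater than $1/2$ with some element of $\mathcal C$.

*First phase.* For $t\le T_0$, let $g_t=m\varepsilon_te_{j(t)}$, where $j(t)$ cycles through the $n$ coordinates. Then $|\langle g_t,v\rangle|=\gamma$ for all $v\in\mathcal C$. Define
$$f_t(x)=\max\Big\{\langle g_t,x\rangle,\ \max_{v\in\mathcal C}\big[\langle g_t,v\rangle+\theta+\beta(\langle v,x\rangle-1)\big]\Big\},$$
$$\ell_t(x)=\min_{y\in\mathbb R^n}\Big\{f_t(y)+\frac L2\|x-y\|^2\Big\}.$$
As the Moreau envelope of a convex $M$-Lipschitz function, $\ell_t$ satisfies A2 and A3.

Fix $v\in\mathcal C$ and $0\le u\le\beta/L$, and evaluate the pieces of $f_t$ at $(1-u)v$.

- The piece indexed by $v$ equals $\langle g_t,v\rangle+\theta-\beta u$.
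- The linear piece is at most $\langle g_t,v\rangle+\gamma u$. This is no larger, because $9\gamma u\le\theta$.
- A piece indexed by $v'\ne v$ is at most $\langle g_t,v\rangle+2\gamma+\theta-\beta(1+u)/2$. This is no larger, because $2\gamma=\beta/4$ and $u\le1/2$.

So the piece indexed by $v$ is active on this segment. In particular, $\beta v\in\partial f_t((1-\beta/L)v)$, which means that $(1-\beta/L)v$ is the proximal point of $v$. Using also $\ell_t\le f_t$ and $f_t\ge\langle g_t,\cdot\rangle$, we obtain
$$\nabla\ell_t(v)=\beta v,\qquad\ell_t(v)\le\langle g_t,v\rangle+\theta,\qquad\ell_t(x)\ge\langle g_t,x\rangle-\frac{m^2}{2L}\quad\text{for all }x. \tag{10}$$

*The comparator.* Let $Z=\sum_{t\le T_0}g_t$ and $\omega_j=-\operatorname{sign}(Z_j)$, breaking ties by independent fair coins. The vector $\omega$ is independent of $(|Z_j|)_j$, and the $|Z_j|$ have a common mean of at least $m\sqrt{N/2}$. Choose $v^\star\in\mathcal C$, as a function of $\omega$ alone, with $\langle\omega,v^\star\rangle>\sqrt n/2$. Then
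$$\mathbb E\langle Z,v^\star\rangle=-\mathbb E|Z_1|\cdot\mathbb E\langle\omega,v^\star\rangle\le-\sqrt{V/8}. \tag{11}$$

*Second phase.* Take $\ell_t(x)=-\beta\langle v^\star,x\rangle$ for $T_0<t\le2T_0$, and $\ell_t=0$ afterwards. By (10), the gradients at $v^\star$ sum to zero, so $v^\star$ minimizes the cumulative loss. Also
$$G_T(v^\star)=2T_0\beta^2=128V/n\le G.$$
The sequence is therefore admissible.

Every round after $T_0$ contributes nonnegative regret, since $v^\star$ minimizes its loss over the ball. In the first phase, $\mathbb E\langle g_t,x^t\rangle=0$. By (10) and (11),
$$\mathbb E[\rho_T(v^\star)]\ge\sqrt{V/8}-\frac V{2L}-T_0\theta\ge\sqrt{V/8}-\frac{73V}L\ge\frac{\sqrt V}5 .$$
Since $V\ge Q_3/500^2$, the proof is complete. $\square$

## B Proof of results in Section 3

We again normalize so that $0\in\mathcal X$ and $D=M=1$.

### B.1 Proof of Theorem 3.1

**Base learners.** For $i\ge1$, let $\eta_i=\sqrt i\,2^{-i}\le1/2$ and $\phi_i(z)=z+\eta_iz_+^2$. Define
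$$\tilde\ell_{t,i}:=\phi_i\big(\ell_t-\min_{\mathcal X}\ell_t\big).$$
On $\mathcal X$ we have $d_t\in[0,1]$ and $\phi_i'(d_t)\in[1,2]$. Hence $\tilde\ell_{t,i}$ is convex, satisfies A2 with constant $2$, and has slope at most $2s_t$. We run two learners on this sequence.

The first is Algorithm 1 with Lipschitz constant $2$ and $\sigma=2^i$. By Theorem 2.1, its regret against $x$ is at most
$$C\sqrt n\,\big(2^i+2^{-i}S_T(x)\big). \tag{12}$$

The second is AdaGrad-Norm, with iterates $y^t$. Suppose $L<\infty$, and put $g_t=\nabla\ell_t(y^t)$ and $\kappa_t=\phi_i'(d_t(y^t))\in[1,2]$. Following [1], we use the standard lower bound on the Bregman divergence of a smooth convex function:
$$\tilde\ell_{t,i}(y^t)-\tilde\ell_{t,i}(x)\le\kappa_t\big(\ell_t(y^t)-\ell_t(x)\big)\le\langle\kappa_tg_t,y^t-x\rangle-\frac1{2L}\|g_t-\nabla\ell_t(x)\|^2 .$$
Let $u^2=\sum_t\|g_t-\nabla\ell_t(x)\|^2$. By (4), this learner's regret is at most
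$$2\sqrt2\big(\sqrt{G_T(x)}+u\big)-\frac{u^2}{2L}\le2\sqrt{2G_T(x)}+4L. \tag{13}$$

**Aggregation.** Index all the learners by $j$, and let $x_j^t$ be their decisions. A learner at level $i$ has rate $\eta_j=\eta_i$ and initial weight $\omega_{1,j}=\frac32\,4^{-i}$. These weights sum to one. Play $x^t=\sum_j\omega_{t,j}x_j^t$ and update
$$\omega_{t+1,j}=\omega_{t,j}\,e^{\eta_j(z_t-c_{t,j})},\qquad c_{t,j}:=d_t(x_j^t)+\eta_jd_t(x_j^t)^2 .$$
Here $z_t\in[0,2]$ is chosen, by continuity, so that the new weights sum to one.

Put $W_t=\sum_j\omega_{t,j}/\eta_j$. Then $W_1\le3$, and every $W_t$ is finite. Write $\theta_j=\omega_{t+1,j}/\omega_{t,j}$ and $y_j=\eta_jd_t(x_j^t)\in[0,\frac12]$. For every $j$, we have $z_t=c_{t,j}+\eta_j^{-1}\log\theta_j$. Averaging this identity with weights $\omega_{t+1,j}$ gives
$$z_t+W_t-W_{t+1}-\sum_j\omega_{t,j}d_t(x_j^t)=\sum_j\frac{\omega_{t,j}}{\eta_j}\Big[\theta_j\log\theta_j-\theta_j+1+\theta_j(y_j+y_j^2)-y_j\Big].$$
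The minimum of the bracket over $\theta_j>0$ is $1-y_j-e^{-y_j-y_j^2}$, which is nonnegative for $y_j\in[0,\frac12]$. Sum over $t$, and use Jensen's inequality and $\omega_{T+1,j}\le1$. For either learner $j$ at level $i$,
$$\sum_td_t(x^t)\le\sum_tz_t+3\le\sum_t\tilde\ell_{t,i}(x_j^t)+\frac{\log(1/\omega_{1,j})}{\eta_i}+3 .$$

By (3), $\sum_t\tilde\ell_{t,i}(x)\le\sum_td_t(x)+\eta_iS_T(x)$. So $\rho_T(x)$ exceeds the smaller of (12) and (13) by at most
$$\sqrt i\,2^{-i}S_T(x)+2\sqrt i\,2^i+3 .$$
Choose the least $i\ge1$ with $4^i\ge\Lambda=1+S_T(x)$. Then $2^i\le2\sqrt\Lambda$ and $i\le\log(e\Lambda)$, which proves the theorem. $\square$

### B.2 Proof of Proposition 3.1

We use the reverse Chernoff bound of [18]: if $K\sim\operatorname{Bin}(T,p)$, $p,\delta\in(0,\frac12]$ and $\delta^2pT\ge3$, then
$$\Pr[K\le(1-\delta)pT]\ge e^{-9\delta^2pT}.$$

Let $T=N^2$ and $p=1/(N+1)$. Independently in each round, the loss is $\phi(x)=\int_0^{x_+}\min\{Nz,1\}\,dz$ with probability $p$, and $-x/N$ otherwise. Every realization has $G_T(0)\le1$.

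Let $\bar\rho_T$ be the regret averaged over the learner's randomness. By hypothesis, $W:=A-\bar\rho_T(0)\ge0$ for every realization. On $[0,1]$ we have $x-\frac1{2N}\le\phi(x)\le x$. Since $(1-p)/N=p$, the expected loss of any decision is at least $-p/(2N)$. Hence $\mathbb EW\le A+\frac12$.

Let $K$ count the rounds with loss $\phi$, and let $\delta^2=(\log N)/(36N)$. For large $N$, the event $K\le(1-\delta)pT$ has probability at least $N^{-1/4}$. Some realization in this event therefore has $W\le(A+\frac12)N^{1/4}$.

For that realization, the cumulative loss has derivative at most $K-(T-K)/N\le-\delta N$ on $[0,1]$. Thus $x^\star=1$ and $G_T(1)\le K+1\le N+1$. Finally, for large $N$,
$$\bar\rho_T(1)\ge\bar\rho_T(0)+\delta N\ge\tfrac16\sqrt{N\log N}-(A+\tfrac12)N^{1/4}\ge\tfrac17\sqrt{N\log N}.\qquad\square$$

### B.3 Proof of Theorem 3.2

**Lemma B.1.** There is an absolute constant $c\ge5$ such that every centered log-concave real random variable $\zeta$ with variance $v\le c^{-2}$ satisfies $\mathbb E\exp(-\zeta-c\zeta_+^2)\le1$.

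*Proof.* Assume $v>0$. Log-concavity gives $\Pr[|\zeta|>u\sqrt v]\le e^{1-u}$ for all $u\ge0$ [17]. Hence there is an absolute constant $C_1\ge1$ such that, for $v\le1/4$,
$$\mathbb E\,\zeta^2e^{|\zeta|}\le C_1v,\qquad\mathbb E|\zeta|^3\le C_1v^{3/2},\qquad\mathbb E\zeta^4\le C_1v^2 .$$
By Cauchy–Schwarz,
$$\mathbb E\zeta_+=\tfrac12\mathbb E|\zeta|\ge \frac{v^2}{2\mathbb E|\zeta|^3}\ge\frac{\sqrt v}{2C_1}.$$
Taylor's theorem, applied separately for $\zeta\ge0$ and $\zeta<0$, gives
$$e^{-\zeta-c\zeta_+^2}\le1-\zeta-c\zeta_+^2+\zeta^2e^{|\zeta|}+c^2\zeta^4 .$$
The expectation is therefore at most $1-cv/(4C_1^2)+2C_1v$. Take $c=8C_1^3$. $\square$

Let $Z_t:=\int_{\mathcal K}e^{-F_t}$. We bound $Z_T/Z_0$ from above and below.

**Upper bound.** The linear function $\zeta_t$ has norm at most $\sqrt2$ and vanishes at $\lambda_t(x^t,1)$. Its mean $m$ under the density $e^{-F_{t-1}}/Z_{t-1}$ thus satisfies $|m|\le\sqrt2/t$.

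By the Brascamp–Lieb inequality [19], a density proportional to $e^{-F}$ on a convex set has covariance at most $\alpha^{-1}I$ if $F$ is $\alpha$-strongly convex. Here $\alpha=2c^2$, so $\zeta_t$ is log-concave with variance at most $c^{-2}$.

Since $(\zeta_t-m)_+^2\le2(\zeta_t)_+^2+2m^2$, Lemma B.1 applied to $\zeta_t-m$ gives
$$Z_t/Z_{t-1}=\mathbb E\,e^{-\zeta_t-2c(\zeta_t)_+^2}\le e^{|m|+2cm^2}.$$
Therefore $\log(Z_T/Z_0)\le C\log(2T)$.

**Lower bound.** Fix $x\in\mathcal X$ and $\lambda>0$. Put $y^\star=\lambda(x,1)$ and $\epsilon=1/(2T)$. We have $\|y^\star\|^2\le2\lambda^2$. Convexity of the losses and (3) give
$$\sum_t\zeta_t(y^\star)\le-\lambda\rho_T(x),\qquad\zeta_t(y^\star)_+\le\lambda d_t(x)\le\lambda s_t(x).$$
For $y\in\mathcal K$, the inequality $(a+b)^2\le2a^2+2b^2$ then yields
$$F_T(y^\star+\epsilon y)\le-\lambda\rho_T(x)+4c^2\lambda^2(1+S_T(x))+(2c^2+8cT)\epsilon^2\|y\|^2+\sqrt2\,\epsilon T\|y\|.$$
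Since $c\ge5$, the last two terms sum to at most $c^2\|y\|^2+1=F_0(y)+1$. The set $\mathcal K$ is a convex cone, so $y^\star+\epsilon\mathcal K\subseteq\mathcal K$. Integrating over this subset gives
$$\log(Z_T/Z_0)\ge\lambda\rho_T(x)-4c^2\lambda^2(1+S_T(x))-1-(n+1)\log(2T).$$

Combining the two bounds,
$$\rho_T(x)\le\frac{Cn\log(2T)}\lambda+4c^2\lambda\,(1+S_T(x)).$$
Optimizing over $\lambda>0$ and undoing the normalization completes the proof. $\square$

## C Proof of Corollary 4.1

The decision $x^t$ is independent of the sample drawn in round $t$. By convexity,
$$T\big(\mathbb Ef(\bar x^T)-f(x^\star)\big)\le\mathbb E[\rho_T(x^\star)].$$
By (3), $\mathbb E[S_T(x^\star)]\le T\sigma_\star^2$. Taking expectations in Theorem 2.1 with $\sigma=M+\sigma_\star\sqrt T$ gives
$$\mathbb E[\rho_T(x^\star)]\le C\sqrt n\,D\Big(\sigma+\frac{T\sigma_\star^2}\sigma\Big)\le2C\sqrt n\,D\big(M+\sigma_\star\sqrt T\big).$$
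Dividing by $T$ proves the claim. $\square$
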